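\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}

\title{On the Convergence of L-BFGS with Stochastic Batches:\\ A Short Proof by Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Liu, Rong, Tak\'a\v{c} and Huang that L-BFGS with second-order information and stochastic batches converges linearly to a neighborhood of the minimizer of a strongly convex finite sum. The main step is a uniform bound on the eigenvalues of the L-BFGS matrices. Earlier proofs invert the update and propagate estimates of traces, determinants or norms. We observe that no estimate is needed: the update is scale invariant, continuous and preserves positive definiteness, so the bound follows by compactness. The theorem keeps its full range of learning rates and its contraction factor. The same argument covers the nonconvex case.
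\end{abstract}

\section{Introduction}

The problem studied here is the minimization of a finite sum,
\begin{equation}\label{eq:problem}
\min_{w\in\R^d}\Big\{F(w):=\tfrac1n{\textstyle\sum}_{i\in[n]}f_i(w)\Big\},\qquad [n]:=\{1,\dots,n\},
\end{equation}
by the iteration
\begin{equation}\label{eq:update}
w_{k+1}=w_k-\alpha H_k\nabla F^{S_k}(w_k),\qquad F^S:=\tfrac1{|S|}{\textstyle\sum}_{i\in S}f_i,
\end{equation}
in which $S_k$ is a random batch and $H_k$ is a limited-memory BFGS (L-BFGS) matrix. Liu, Rong, Tak\'a\v{c} and Huang~\cite{LRTH} build $H_k$ from products with a batch Hessian, as in~\cite{BHNS}, or with a batch Fisher matrix. Their main result \cite[Theorem~2; complete version, Theorem~4]{LRTH} gives linear convergence to a neighborhood of the solution for strongly convex $F$, without assuming bounded stochastic gradients.

Once the eigenvalues of $H_k$ are confined to an interval $[\mu_1,\mu_2]\subset(0,\infty)$, the iteration can be analyzed like stochastic gradient descent~\cite{BCN,Nguyen,Gower19,KR}. The difficulty specific to L-BFGS is to show that such an interval exists. The classical route is the trace--determinant argument~\cite{Powell,LN}, which is followed in~\cite{MR,BHNS,BNT,LRTH}. The simplest earlier proof known to us is that of Gower, Goldfarb and Richt\'arik~\cite[Lemma~1]{GGR}. It uses one recursion for $\|H_k\|$ and, after inverting the update by the Sherman--Morrison--Woodbury identity, a second for $\|H_k^{-1}\|$. Refined bounds appear in~\cite{ZHT,Mannel}, and recent analyses~\cite{HMT,WZhao} still pass through the update formula for $H_k^{-1}$.

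\textbf{Our contributions.} All of these proofs rely on the textbook fact that a BFGS update preserves positive definiteness. We show that this fact already suffices.
\begin{itemize}
\item We prove the eigenvalue bound by normalizing the curvature pairs and applying compactness (Lemma~\ref{lem:H}). Table~\ref{tab} lists the steps that disappear. We have not seen this argument in the literature.
\item We derive the complete version of the main theorem of~\cite{LRTH}, for convex and for nonconvex components $f_i$ (Theorem~\ref{thm:conv}). The rest of the proof uses known tools: a sampling identity, which we obtain by conditioning on one member of the batch, the gradient inequality of~\cite{SVRG} as applied in~\cite{Nguyen,LRTH}, and the usual descent step~\cite{BCN}. Each is proved here.
\item The same lemma also replaces the separate eigenvalue lemma that~\cite{LRTH} needs for nonconvex $F$ (Theorem~\ref{thm:nonconv}).
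\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & \cite{LRTH} & \cite{GGR} & Lemma~\ref{lem:H}\\
\midrule
Positive definiteness of the update & yes & yes & yes\\
Update formula for $H^{-1}$ & yes & yes & no\\
Estimate of $\|y\|^2/s^Ty$ (or its block form) & yes & yes & no\\
Determinant formula & yes & no & no\\
Estimates propagated through the memory & two & two & none\\
\bottomrule
\end{tabular}
\caption{What each proof of the eigenvalue bound uses about BFGS.}\label{tab}
\end{table}

\section{The Algorithm}

This section fixes notation for the method of~\cite{LRTH}. Norms are Euclidean or spectral, and matrices compared by $\preceq$ or called positive definite are symmetric.

\subsection{Limited-memory BFGS}

For a curvature pair $(s,y)$ with $s^Ty>0$, the BFGS update of $H$ is
\begin{equation}\label{eq:U}
U(H,s,y):=\Big(I-\frac{sy^T}{s^Ty}\Big)H\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty}.
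\end{equation}
With memory $m$, the matrix $H_k$ results from an initial matrix $H_k^0$ by applying~\eqref{eq:U} to each of at most $m$ stored pairs, oldest first.

This is the matrix applied by the two-loop recursion~\cite[Section~7.2]{NW}, and hence by its vector-free form in~\cite{LRTH}. Indeed, given $v$ and the newest pair $(s,y)$, the recursion computes $t=s^Tv/s^Ty$, obtains $r=H(v-ty)$ from the older pairs, and returns $r+(t-y^Tr/s^Ty)s=U(H,s,y)v$.

\subsection{Stochastic L-BFGS with Second-Order Information}

Fix $w_0\in\R^d$ and a batch size $b\in[n]$. Iteration $k\ge0$ has three steps.
\begin{enumerate}
\item Choose $H_k^0$, which together with the stored pairs determines $H_k$.
\item Draw a batch $S_k\subseteq[n]$ of size $b$ and take the step~\eqref{eq:update}.
\item Store $s_k=w_{k+1}-w_k$ and $y_k=\B^{S_k}(w_k)s_k$, keeping the $m$ newest pairs.
\end{enumerate}
The symmetric matrix $\B^S(w)$ is $\nabla^2F^S(w)$ in the variant LBFGS-H, and the positive semidefinite Fisher (Gauss--Newton) matrix of the batch in LBFGS-F. A pair with $s_k=0$ is skipped. In the nonconvex case, so is a pair that fails the cautious test
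\begin{equation}\label{eq:cautious}
s_k^Ty_k\ge\epsilon\|s_k\|^2
\end{equation}
for a fixed $\epsilon>0$, as in~\cite{BNT,LRTH}. After a skip, $H_{k+1}=H_k$.

\section{Convergence Analysis}

We state the results here and prove them in Appendix~\ref{app:proofs}. As in~\cite{LRTH}, every $\nabla f_i$ is assumed to be $\Lambda$-Lipschitz. Thus $f=f_i$ and $f=F$ satisfy
\begin{equation}\label{eq:smooth}
f(w')\le f(w)+\nabla f(w)^T(w'-w)+\tfrac\Lambda2\|w'-w\|^2\qquad\text{for all }w,w'.
\end{equation}

\subsection{Strongly Convex Case}

\begin{ass}\label{ass:conv}
There are positive constants $\lambda,\hat\lambda,\hat\Lambda,\sigma,\Sigma$ with the following properties.
\begin{itemize}
\item[A.] $F$ is $\lambda$-strongly convex:
\begin{equation}\label{eq:sc}
F(w')\ge F(w)+\nabla F(w)^T(w'-w)+\tfrac\lambda2\|w'-w\|^2\qquad\text{for all }w,w'.
\end{equation}
\item[B.] $\hat\lambda I\preceq\B^S(w)\preceq\hat\Lambda I$ for every $w$ and every batch $S$ of size $b$.
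\item[C.] $\sigma I\preceq H_k^0\preceq\Sigma I$ for every $k$.
\item[D.] $S_k$ is uniform among the subsets of $[n]$ of size $b$, and independent of everything chosen before it, including $H_k^0$.
\end{itemize}
\end{ass}

These are the hypotheses used in~\cite{LRTH}; Appendix~\ref{app:statements} compares the wording. By part~B, every stored pair satisfies
\begin{equation}\label{eq:pairs}
s\ne0,\qquad s^Ty\ge\epsilon\|s\|^2,\qquad\|y\|\le M\|s\|,
\end{equation}
with $\epsilon=\hat\lambda$ and $M=\hat\Lambda$. Up to a scaling that leaves~\eqref{eq:U} unchanged, such pairs form a compact set. This is the reason for the following lemma.

\begin{lem}\label{lem:H}
Suppose that Assumption~\ref{ass:conv}C holds and that all stored pairs satisfy~\eqref{eq:pairs} for fixed $\epsilon,M>0$. Then there are constants $0<\mu_1\le\mu_2$, depending only on $d,m,\sigma,\Sigma,\epsilon,M$, such that
\begin{equation}\label{eq:mu}
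\mu_1I\preceq H_k\preceq\mu_2I\qquad\text{for all }k\ge0.
\end{equation}
\end{lem}

In particular, $\mu_1$ and $\mu_2$ are deterministic and do not depend on $\alpha$. Let $w_*$ be the minimizer of $F$, let $F^*=F(w_*)$ and $\kappa=\Lambda/\lambda$, and put
\[
\beta:=\frac{n-b}{b(n-1)}\in[0,1],\qquad
N:=\frac2n\sum_{i\in[n]}\|\nabla f_i(w_*)\|^2,
\]
with $\beta:=0$ if $n=1$.

\begin{thm}\label{thm:conv}
Let Assumption~\ref{ass:conv} hold, and let $0<\mu_1\le\mu_2$ be any constants satisfying~\eqref{eq:mu}; they exist by Lemma~\ref{lem:H}. Take $\theta=\kappa$, or $\theta=1$ if every $f_i$ is convex. For
\[
0<\alpha<\frac{\lambda\mu_1}{\mu_2^2(\lambda+\Lambda\beta\theta)\Lambda},
\]
set $c:=\lambda\mu_1-\alpha\mu_2^2(\lambda+\Lambda\beta\theta)\Lambda$ and $\rho:=1-2\alpha c$. Then $0<\rho<1$, and for all $k\ge0$,
\begin{equation}\label{eq:main}
\E[F(w_k)-F^*]\le\rho^k\,[F(w_0)-F^*]+(1-\rho^k)\,\frac{\alpha\mu_2^2\Lambda\,\beta N}{4c}.
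\end{equation}
\end{thm}

Bounding $\beta N$ by $N$ gives Theorem~2 of~\cite{LRTH} when $\theta=1$, and the remaining case of its complete version when $\theta=\kappa$. The factor $\beta$ in the noise term is known for stochastic gradient descent~\cite{Gower19} and is implicit in the proof of \cite[Lemma~5]{LRTH}.

Like \cite[Lemma~1]{LRTH}, our lemma asserts only the existence of $\mu_1$ and $\mu_2$. Since the theorem holds for every valid pair, explicit values can be inserted when they are wanted. Remark~\ref{rem:explicit} gives such values.

\subsection{Nonconvex Case}

Without convexity, the test~\eqref{eq:cautious} supplies the lower bound in~\eqref{eq:pairs}.

\begin{ass}\label{ass:nonconv}
There are constants $M,\sigma,\Sigma,\eta>0$ and $\gamma\ge0$ with the following properties.
\begin{itemize}
\item[A.] $F^*:=\inf F$ is finite.
\item[B.] $\|\B^S(w)\|\le M$ for every $w$ and every batch $S$ of size $b$.
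\item[C.] $\sigma I\preceq H_k^0\preceq\Sigma I$ for every $k$.
\item[D.] $S_k$ is independent of everything chosen before it, and for every $w$,
\[
\E[\nabla F^{S_k}(w)]=\nabla F(w),\qquad \E\|\nabla F^{S_k}(w)\|^2\le\gamma^2+\eta\|\nabla F(w)\|^2.
\]
\end{itemize}
\end{ass}

In~\cite{LRTH}, part~B is written as $\B^S\preceq\hat\Lambda I$. Both methods of that paper then satisfy our form: LBFGS-H with $M=\Lambda$ by smoothness, and LBFGS-F with $M=\hat\Lambda$ because $\B^S\succeq0$. Lemma~\ref{lem:H} applies unchanged, and we recover \cite[Theorem~3]{LRTH} for both.

\begin{thm}\label{thm:nonconv}
Let Assumption~\ref{ass:nonconv} hold, let pairs failing~\eqref{eq:cautious} be skipped, and let $0<\mu_1\le\mu_2$ satisfy~\eqref{eq:mu}. If $0<\alpha<\mu_1/(\mu_2^2\eta\Lambda)$, then for all $L\ge1$,
\[
\E\Big[\frac1L\sum_{k=0}^{L-1}\|\nabla F(w_k)\|^2\Big]\le\frac{\alpha\mu_2^2\gamma^2\Lambda}{\mu_1}+\frac{2[F(w_0)-F^*]}{\alpha\mu_1L}.
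\]
\end{thm}

\section{Conclusion}

The convergence theorems of~\cite{LRTH} use only three properties of the BFGS update: invariance under a common scaling of $(s,y)$, continuity, and preservation of positive definiteness. Bounded memory and compactness turn these into uniform eigenvalue bounds. The proofs therefore apply without change to any other update with these properties, such as DFP.

\begin{thebibliography}{99}\small
\bibitem{BNT} A.~S. Berahas, J.~Nocedal and M.~Tak\'a\v{c}. A multi-batch L-BFGS method for machine learning. \emph{NIPS}, 2016. arXiv:1605.06049.
\bibitem{BCN} L.~Bottou, F.~E. Curtis and J.~Nocedal. Optimization methods for large-scale machine learning. \emph{SIAM Review} 60:223--311, 2018.
\bibitem{BHNS} R.~H. Byrd, S.~L. Hansen, J.~Nocedal and Y.~Singer. A stochastic quasi-Newton method for large-scale optimization. \emph{SIAM J. Optim.} 26:1008--1031, 2016.
\bibitem{GGR} R.~M. Gower, D.~Goldfarb and P.~Richt\'arik. Stochastic block BFGS: squeezing more curvature out of data. \emph{ICML}, 2016. arXiv:1603.09649.
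\bibitem{Gower19} R.~M. Gower, N.~Loizou, X.~Qian, A.~Sailanbayev, E.~Shulgin and P.~Richt\'arik. SGD: general analysis and improved rates. \emph{ICML}, 2019. arXiv:1901.09401.
\bibitem{HMT} H.~Hamaguchi, N.~Marumo and A.~Takeda. Practical regularized quasi-Newton methods with inexact function values. arXiv:2603.10642, 2026.
\bibitem{SVRG} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NIPS}, 2013.
\bibitem{KR} A.~Khaled and P.~Richt\'arik. Better theory for SGD in the nonconvex world. arXiv:2002.03329, 2020.
\bibitem{LN} D.~C. Liu and J.~Nocedal. On the limited memory BFGS method for large scale optimization. \emph{Math. Program.} 45:503--528, 1989.
\bibitem{LRTH} J.~Liu, Y.~Rong, M.~Tak\'a\v{c} and J.~Huang. On the acceleration of L-BFGS with second-order information and stochastic batches. arXiv:1807.05328, 2018.
\bibitem{Mannel} F.~Mannel. A globalization of L-BFGS and the Barzilai--Borwein method for nonconvex unconstrained optimization. arXiv:2401.03805, 2024.
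\bibitem{MR} A.~Mokhtari and A.~Ribeiro. Global convergence of online limited memory BFGS. \emph{J. Mach. Learn. Res.} 16:3151--3181, 2015.
\bibitem{Nguyen} L.~M. Nguyen, P.~H. Nguyen, M.~van Dijk, P.~Richt\'arik, K.~Scheinberg and M.~Tak\'a\v{c}. SGD and Hogwild! Convergence without the bounded gradients assumption. \emph{ICML}, 2018.
\bibitem{NW} J.~Nocedal and S.~J. Wright. \emph{Numerical Optimization}. Springer, 2nd edition, 2006.
\bibitem{Powell} M.~J.~D. Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In \emph{Nonlinear Programming}, SIAM--AMS Proceedings 9, 1976.
\bibitem{WMGL} X.~Wang, S.~Ma, D.~Goldfarb and W.~Liu. Stochastic quasi-Newton methods for nonconvex stochastic optimization. arXiv:1607.01231, 2016.
\bibitem{ZHT} R.~Zhao, W.~B. Haskell and V.~Y.~F. Tan. Stochastic L-BFGS: improved convergence rates and practical acceleration strategies. arXiv:1704.00116, 2017.
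\bibitem{WZhao} W.~Zhao. A diagonally modified L-BFGS method for finite minimax problems. arXiv:2608.29300, 2026.
\end{thebibliography}

\appendix

\section{Assumptions, Lemmas and Theorems}\label{app:statements}

\subsection{Comparison with the Original Statements}

The proofs do not depend on this subsection. It checks that Theorem~\ref{thm:conv} has the full strength of the result in~\cite{LRTH}.

\paragraph{Hypotheses.} Strong convexity is recorded in~\cite{LRTH} directly after its Assumption~2. That assumption asks only for independent, unbiased batches, but the proof uses all of our Assumption~\ref{ass:conv}D. It invokes a lemma on uniformly random subsets, and it takes $H_k$ outside the expectation over $S_k$; the latter condition is explicit in \cite[AS.4]{WMGL}. Examples (i) and (ii) below show that neither condition can be dropped. The ADAM scaling with momentum in the experiments of~\cite{LRTH} lies outside both analyses.

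\paragraph{Misprints.} The coefficients of $F(w_0)-F^*$ displayed in \cite[Theorem~4]{LRTH} differ from those derived in its proof, which agree with ours. For convex $f_i$, the display has $\lambda+\Lambda$ in place of $\lambda+\Lambda\beta$, which is a weaker claim. For general $f_i$, it has $\lambda+\Lambda\beta$ in place of $\lambda+\Lambda\beta\kappa$. Example (iii) shows that this can fail for a valid pair $\mu_1,\mu_2$. It does follow from~\eqref{eq:main} for the valid pair $\mu_1,\sqrt\kappa\,\mu_2$, because $\lambda+\Lambda\beta\kappa\le\kappa(\lambda+\Lambda\beta)$.

\paragraph{Examples.} Take $\B^S=I$ throughout.

(i) Let $d=b=1$, $n=2$, $f_\pm(w)=\frac12(w\pm1)^2$ and $w_0=\frac12$. Choose $H_0^0=1$ if $f_+$ is drawn and $H_0^0=4$ otherwise. Then $\E w_1=\frac12+\frac\alpha4$, so $\E F(w_1)>F(w_0)$. The theorem would give a decrease for small $\alpha$.

In the other two examples $H_k^0=I$, so $H_k=I$ and $\mu_1=\mu_2=1$. Let half of the components be $f_+$ and half $f_-$, where
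\[
f_\pm(w)=\tfrac12w^T\begin{pmatrix}0.1&\pm\tau\\\pm\tau&1\end{pmatrix}w,\qquad 0<\tau\le1,\qquad w_0=(1,0)^T.
\]
We may take $\lambda=0.1$ and $\Lambda=2$, and $N=0$. A batch whose components all have the same sign gives $F(w_1)/F(w_0)=1-0.2\alpha+(0.01+10\tau^2)\alpha^2$. For $\theta=1$ we have $\rho=1-0.2\alpha+(0.4+8\beta)\alpha^2$.

(ii) Let $\tau^2=0.1$, so that $f_\pm$ are convex, and let $n=20$, $b=10$. Draw one of the two sign classes with equal probability. This is unbiased, but the bound fails because $1.01>0.4+8/19$.

(iii) Let $\tau=1$, $n=2$ and $b=1$, with uniform batches. The bound with $\theta=1$ fails because $10.01>8.4$.

\subsection{The Batch Gradient}

Write $\phi(w):=F(w)-F^*$. The following is a form of \cite[Lemma~5]{LRTH}.

\begin{lem}\label{lem:batch}
Let $F$ satisfy~\eqref{eq:sc}, let $\theta$ be as in Theorem~\ref{thm:conv}, and let $S$ be a uniformly random subset of $[n]$ of size $b$. Then for every $w$,
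\[
\E\|\nabla F^S(w)\|^2\le\|\nabla F(w)\|^2+\beta\,\big(4\Lambda\theta\,\phi(w)+N\big).
\]
\end{lem}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:H}}
\begin{proof}
Dividing both $s$ and $y$ by $\|s\|$ does not change $U(H,s,y)$. We may therefore assume that all pairs lie in the compact set
\[
P=\{(s,y):\ \|s\|=1,\ \|y\|\le M,\ s^Ty\ge\epsilon\}.
\]
We recall why $U$ preserves positive definiteness. For $H\succ0$, $(s,y)\in P$, $v\ne0$ and $t=s^Tv/s^Ty$,
\begin{equation}\label{eq:pos}
v^TU(H,s,y)v=(v-ty)^TH(v-ty)+t^2s^Ty>0,
\end{equation}
since the second term is positive if $t\ne0$ and the first is positive if $t=0$.

As $U$ is continuous where $s^Ty>0$, it follows that if $K$ is a compact set of positive definite matrices, then so is $K\cup U(K\times P)$. Apply this $m$ times, starting from $\{H:\sigma I\preceq H\preceq\Sigma I\}$. The result is a compact set of positive definite matrices that contains every $H_k$. Let $\mu_1>0$ and $\mu_2$ be the minimum and maximum of $v^THv$ over $H$ in this set and $\|v\|=1$.
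\end{proof}

\subsection{Proof of Lemma~\ref{lem:batch}}
\begin{proof}
The case $n=1$ is trivial, so let $n\ge2$. Put $v_i=\nabla f_i(w)$, $z_i=\nabla f_i(w_*)$, $\bar v=\nabla F(w)$ and $g=\nabla F^S(w)$. Pick $i$ uniformly from $S$. Then $i$ is uniform on $[n]$, and given $i$, the rest of $S$ is a uniform subset of size $b-1$ of the other indices. Hence
\[
\E[v_i\mid S]=g,\qquad
\E[g\mid i]=\frac1b\,v_i+\frac{b-1}b\cdot\frac{n\bar v-v_i}{n-1}=\beta v_i+(1-\beta)\bar v.
\]
Computing $\E[v_i^Tg]$ in both ways gives the classical identity for sampling without replacement, and with it
\[
\E\|g\|^2=(1-\beta)\|\bar v\|^2+\beta\,\E\|v_i\|^2
\le\|\bar v\|^2+\beta\,\big(2\,\E\|v_i-z_i\|^2+N\big).
\]

It remains to show $\E\|v_i-z_i\|^2\le2\Lambda\theta\,\phi(w)$. For $\theta=\kappa$, the Lipschitz bound and~\eqref{eq:sc} at $w_*$ give $\|v_i-z_i\|^2\le\Lambda^2\|w-w_*\|^2\le2\Lambda\kappa\,\phi(w)$. For convex $f_i$ we argue as in~\cite{SVRG}. The function $h_i(x)=f_i(x)-z_i^Tx$ is minimized at $w_*$ and satisfies~\eqref{eq:smooth}, so
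\[
h_i(w_*)\le h_i\big(w-\tfrac1\Lambda(v_i-z_i)\big)\le h_i(w)-\tfrac1{2\Lambda}\|v_i-z_i\|^2.
\]
Average over $i$. The $h_i$ average to $F$, because the $z_i$ average to $\nabla F(w_*)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}
\begin{proof}
Put $a=\alpha^2\mu_2^2\Lambda/2$, so that $\rho=1-2\alpha\lambda\mu_1+4a(\lambda+\Lambda\beta\theta)$. The condition on $\alpha$ says that $\rho<1$, and it implies $a<\alpha\mu_1$. Since $\mu_1\le\mu_2$ and $\lambda\le\Lambda$, we also have $\rho>(1-\alpha\lambda\mu_1)^2\ge0$.

Let $\E_k$ denote expectation given everything chosen before $S_k$, which fixes $w_k$ and $H_k$. By~\eqref{eq:smooth}, unbiasedness of the batch gradient and~\eqref{eq:mu},
\begin{equation}\label{eq:descent}
\E_kF(w_{k+1})\le F(w_k)-\alpha\mu_1\|\nabla F(w_k)\|^2+a\,\E_k\|\nabla F^{S_k}(w_k)\|^2.
\end{equation}
Minimizing both sides of~\eqref{eq:sc} over $w'$ gives $\|\nabla F(w)\|^2\ge2\lambda\phi(w)$. Together with Lemma~\ref{lem:batch}, this yields
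\[
\E_k\phi(w_{k+1})\le\big[1-2\lambda(\alpha\mu_1-a)+4a\Lambda\beta\theta\big]\phi(w_k)+a\beta N
\le\rho\,\phi(w_k)+a\beta N.
\]
Taking expectations and iterating, we obtain $\E\phi(w_k)\le\rho^k\phi(w_0)+a\beta N(1-\rho^k)/(1-\rho)$. Since $1-\rho=2\alpha c$, this is~\eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonconv}}
\begin{proof}
This step is the standard one~\cite{BCN,BNT}. Inequality~\eqref{eq:descent} uses neither convexity nor uniform sampling, and the condition on $\alpha$ gives $a\eta<\alpha\mu_1/2$. By Assumption~\ref{ass:nonconv}D,
\[
\tfrac12\alpha\mu_1\,\E\|\nabla F(w_k)\|^2\le\E F(w_k)-\E F(w_{k+1})+a\gamma^2.
\]
Sum over $0\le k<L$, use $F(w_L)\ge F^*$, and divide by $\alpha\mu_1L/2$.
\end{proof}

\begin{remark}[Explicit constants; not used above]\label{rem:explicit}
Identity~\eqref{eq:pos} also gives constants independent of $d$, still without inverting the update. Under Assumption~\ref{ass:conv}B we have $\hat\lambda\|s\|^2\le s^Ty$ and $\|y\|^2\le\hat\Lambda\,s^Ty$, so
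\[
\|ty\|^2/\hat\Lambda\le t^2s^Ty\le\|v\|^2/\hat\lambda.
\]
Let $\hat\kappa=\hat\Lambda/\hat\lambda$ and $0\prec\ell I\preceq H\preceq uI$. The Cauchy--Schwarz inequality applied to $v=(v-ty)+ty$, and the bound $\|v-ty\|\le(1+\sqrt{\hat\kappa})\|v\|$, give respectively
\[
\frac{\|v\|^2}{1/\ell+\hat\Lambda}\le v^TU(H,s,y)v\le\Big[(1+\sqrt{\hat\kappa})^2u+\frac1{\hat\lambda}\Big]\|v\|^2.
\]
By induction, \eqref{eq:mu} holds with $\mu_1=(1/\sigma+m\hat\Lambda)^{-1}$ and $\mu_2=(1+\sqrt{\hat\kappa})^{2m}(\Sigma+m/\hat\lambda)$. Constants of this form are due to~\cite{GGR}, and sharper ones are given in~\cite{ZHT}.
\end{remark}

\end{document}
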